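\documentclass[3p, authoryear, 10pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}

\begin{document}

\begin{frontmatter}
\title{Uniform mean estimation when only the mean is monotonic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study uniform estimation of the mean of a bounded stochastic process, when the mean is monotonic but the sample paths are arbitrary. For $T$ i.i.d.\ paths on $m$ ordered points, we show that the minimax sup-norm risk has order $\sqrt{\log(m\wedge T)/T}+(\log\log m)/T$, capped at a constant. In particular, the iterated logarithm enters at the fast rate $1/T$. When this term dominates, the risk is asymptotically $\frac12(1-(\log m)^{-1/T})$. The upper bound comes from an anytime-valid confidence band, built on a prior that is learnt by running a bisection with random pivots on each path. As an application, we find the best accuracy with which a jump of size $\Delta$ in the mean can be located. It is doubly exponential in the sample size, namely $\exp(-(1-\Delta)^{-T+o(T)})$.
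\end{abstract}
\end{frontmatter}

\section{Introduction}

We ask how well the mean of a bounded stochastic process can be \emph{uniformly} estimated if it is known to be monotonic, while nothing is known about the paths. Risk curves give a typical example. The expected false discovery proportion of a predictor may well be monotonic in a tuning threshold, although the proportion on a single instance goes up and down as the threshold moves. Each instance reveals a whole curve, whose values at different thresholds depend on each other in an unknown way.

For processes with monotonic \emph{paths}, \citet{clerico2025uniform} obtain anytime-valid confidence bands from a PAC-Bayesian union bound. They control the mean $F$ at $y$ through a window $[y,y+h]$, at a cost of order $\sqrt{\log(T/h)/T}$ for $T$ observations. Their proof invokes monotonicity twice, once for $F$ and once for the paths, and this raises the question of what is lost if only the first is available. On a grid of $m$ points there are two benchmarks. With monotonic paths, the minimax sup-norm risk has order $1/\sqrt T$, whatever the value of $m$ \citep{nguyen2024data}. With no shape constraint, it has order $\sqrt{(\log m)/T}\wedge1$.

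We show that, with a monotonic mean alone, the minimax risk has order
\begin{equation}\label{eq:rate}
\min\bigg\{1\,,\ \sqrt{\frac{\log(m\wedge T)}{T}}+\frac{\log\log m}{T}\bigg\}\,,
\end{equation}
and we find the leading constant for both moderate and very large $m$ (\Cref{pro:minimax}). Thus the dependence on $m$ cannot be removed, but it is weaker than one might guess. A binary search inspects about $\log m$ points, and a union bound on those gives $\sqrt{(\log\log m)/T}$. To remove the square root, we learn from the data a prior on the domain. If $F$ rises by $\Delta$ across a short interval of prior mass $p$, then one observation raises this mass to roughly $p^{1-\Delta}$, on average on the logarithmic scale. A recursive construction shows that the exponent $1-\Delta$ cannot be improved. The learnt prior yields an anytime-valid band on the continuum (\Cref{pro:band}), and determines how precisely a jump of the mean can be located (\Cref{pro:jump}).

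\paragraph{Related work}
The closest works are \citet{clerico2025uniform} and \citet{nguyen2024data}. Their finite-sample bands rely on monotonic paths, as do the bands for distribution functions of \citet{howard2022sequential} and \citet{hultberg2026anytime}. For nearly monotonic risks, \citet{nguyen2024data} replace each loss, or each batch average, by a monotonic envelope, which introduces a bias. \citet{angelopoulos2024conformal} monotonise the empirical risk and get asymptotic control at one level, while \citet{bates2021distribution} use monotonicity of the risk to calibrate one threshold from a pointwise upper bound. Without shape constraints, \citet{aldirawi2026conformal} obtain an excess risk of order $\sqrt{(\log m)/T}$ for conformal risk control. Optimal bands for monotonic regression functions are known under independent noise \citep{dumbgen2003optimal}, where averaging nearby points reduces the variance. Here it need not. General conditions for uniform consistency are studied by \citet{cohen2023local} and \citet{devale2025uniform}. We know of no earlier minimax analysis for a monotonic mean under arbitrary dependence.

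Our problem can also be seen as a form of \emph{noisy binary search} with monotonic coins \citep{karp2007noisy, gretta2023sharp}, in which all the coins are tossed at once and may be arbitrarily correlated. Updating a distribution on the location of a target is classical in that literature \citep{horstein1963sequential, burnashev1974interval}, and \citet{gretta2023sharp} follow such a phase with a screening phase, as we do. Those methods query one point per round and converge exponentially. Our update reads a whole path, and is adapted from the interval shrinkage process that \citet{kerov1993transition} introduced in the study of continual Young diagrams. We borrow two further ideas. Clipping values in a recursive order is a known way of restoring monotonicity \citep{saks2010local, gergatsouli2020black}, and learning a prior on part of the sample is common in PAC-Bayes \citep{ambroladze2006tighter}.

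\paragraph{Notation}
For integers $i$ and $j$, we write $[i:j]=\{i,\dots,j\}$. Logarithms are natural, $\card$ is the cardinality, and $a\wedge b=\min\{a,b\}$. The relations $\lesssim$ and $\asymp$ hide universal constants, and $a\sim b$ means that $a/b\to1$.

\section{Setting}

Let $(X_t)_{t\geq1}$ be i.i.d.\ with law $P$ on a measurable space $\X$, and let $f:\X\times[0,1]\to[0,1]$ be jointly measurable. We observe the paths $f(X_t,\cdot)$. Our only assumption is that $F(y)=\E_P[f(X,y)]$ is non-decreasing in $y$. We set $F(y)=F(0)$ for $y<0$ and $F(y)=F(1)$ for $y>1$. For $\delta\in(0,1]$, we look for a \emph{uniform confidence sequence} in the sense of \citet{clerico2025uniform}, that is, functions $L_T$ and $U_T$, computed from the first $T$ paths, such that
$$\mathbb P\Big(\forall T\geq1\,,\ \forall y\in[0,1]\,,\ L_T(y)\leq F(y)\leq U_T(y)\Big)\geq1-\delta\,.$$

To assess optimality we use finite grids. Let $\mathcal P_m$ be the set of laws $P$ on $[0,1]^m$ whose mean vector $\mu(P)$ is non-decreasing. The \emph{minimax risk} is
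$$\Risk(T,m)=\inf_{\hat\mu}\sup_{P\in\mathcal P_m}\E\,\big\|\hat\mu(X_1,\dots,X_T)-\mu(P)\big\|_\infty\,.$$
It is at most $1/2$, and it is non-decreasing in $m$, since the last coordinate can be duplicated. We identify a vector $x\in[0,1]^m$ with the step path
\begin{equation}\label{eq:step}
f(x,y)=x_{\max\{1,\lceil my\rceil\}}\,.
\end{equation}

\section{Method}

We first show how to estimate $F$ on a fixed partition, at a cost that is doubly logarithmic in the number of cells. We then learn a partition on whose cells $F$ varies little, and whose size does not depend on the resolution that is required.

\paragraph{Clipping along a search tree}
Let $I$ be an interval of integers with $\card I<2^d$. We arrange $I$ in a balanced binary search tree, so that each branch has at most $d$ nodes. For $j\in I$, let $j^-$ be the largest ancestor of $j$ that is smaller than $j$, and $j^+$ the smallest ancestor that is larger. Given $g\in\R^I$, we define its \emph{clipped version} $\tilde g$, starting from the root, by
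$$\tilde g_j=\min\big\{\max\{g_j,\tilde g_{j^-}\},\tilde g_{j^+}\big\}\,,$$
where $\tilde g_{j^\pm}=\pm\infty$ if $j^\pm$ does not exist.

\begin{lemma}\label{lemma:clip}
Let $\mu\in[0,1]^I$ be non-decreasing, and let $K\geq1$ be an integer. There is a set $S\subseteq I$, with $\card S\leq2Kd$, such that every $g\in\R^I$ satisfies
$$\|\tilde g-\mu\|_\infty\leq\max_{j\in S}|g_j-\mu_j|+1/K\,.$$
\end{lemma}
\begin{proof}
The value $\tilde g_j$ splits the clipping interval $[\tilde g_{j^-},\tilde g_{j^+}]$ into the clipping intervals of the two children of $j$. Hence $\tilde g$ is non-decreasing.

Partition $[0,1]$ into $K$ intervals of length $1/K$. Their preimages under $\mu$ split $I$ into at most $K$ runs. Let $S$ consist of the two ends of each run and of all their ancestors, and let $\eta=\max_{j\in S}|g_j-\mu_j|$. By induction from the root, for $j\in S$ we have
$$\mu_j-\eta\leq\min\{g_j,\tilde g_{j^+}\}\leq\tilde g_j\leq\max\{g_j,\tilde g_{j^-}\}\leq\mu_j+\eta\,,$$
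because $\mu_{j^-}\leq\mu_j\leq\mu_{j^+}$. Any other $j$ lies between the ends of its run, on which $\mu$ varies by at most $1/K$. We conclude by the monotonicity of $\tilde g$.\qed
\end{proof}

Apply this to the empirical mean, with $K=\lceil\sqrt T\rceil$ and $d=\lceil\log_2(m+1)\rceil$. The sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:clip}
\Risk(T,m)\leq\min\bigg\{\sqrt{\frac{\log(2m)}{2T}}\,,\ \sqrt{\frac{\log(4Kd)}{2T}}+\frac1K\bigg\}\,,
\end{equation}
where the first bound is that of the unclipped empirical mean. Here $\log\log m$ is still under the square root.

\paragraph{Bisection with random pivots}
Consider $N$ cells in a row, with site $j\in[1:N-1]$ separating cell $j$ from cell $j+1$. Given $x\in[0,1]^{N-1}$, pick a site $j$ uniformly at random. Keep the cells on its left with probability $x_j$, and those on its right otherwise. Repeat on the cells that are kept, until only one remains. \Cref{lemma:search} shows that this is cell $i$ with probability
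\begin{equation}\label{eq:q}
q_i(x)=\prod_{s=1}^{i-1}\Big(1-\frac{x_{i-s}}{s}\Big)\prod_{s=1}^{N-i}\Big(1-\frac{1-x_{i+s-1}}{s}\Big)\,.
\end{equation}
The useful feature of \eqref{eq:q} is that $\log q_i(x)$ is almost \emph{linear} in $x$, so its expectation can be bounded without any knowledge of the dependence among the coordinates.

\paragraph{Learning the prior}
Let $\pi$ be a probability measure equivalent to the Lebesgue measure on $[0,1]$. Its \emph{sites of depth $k$} are the quantiles $z_{k,j}$ of order $j2^{-k}$, for $j\in[0:2^k]$. Its \emph{cells of depth $k$} are the intervals $C_{k,i}=[z_{k,i-1},z_{k,i}]$, for $i\in[1:2^k]$.

We start from the uniform measure $\pi_0$. In round $t$, we take the sites and cells of $\pi_{t-1}$, and set
$$\gamma_t=\frac1{3t(t+1)}\,,\qquad w_k=(2^{\gamma_t}-1)2^{-\gamma_tk}\,,\qquad x^{(k)}_j=\gamma_t+(1-2\gamma_t)f(X_t,z_{k,j})\,,$$
for $k\geq1$ and $j\in[1:2^k-1]$. We then mix the outcomes of the bisection over all depths:
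\begin{equation}\label{eq:update}
\pi_t=\sum_{k\geq1}w_k\sum_{i=1}^{2^k}q_i\big(x^{(k)}\big)\,\pi_{t-1}(\,\cdot\mid C_{k,i})\,.
\end{equation}
The $w_k$ and the $q_i(x^{(k)})$ are positive and sum to one, so $\pi_t$ is a probability measure equivalent to $\pi_{t-1}$. It involves no randomness other than the data.\footnote{By induction, the distribution function of $\pi_t$ is a measurable function of $X_1,\dots,X_t$, and hence so are its quantiles.}

\begin{lemma}\label{lemma:contraction}
Let $0\leq u<v\leq1$ and $0\leq a\leq b\leq1$. Assume that $F\leq a$ on $[0,u)$ and $F\geq b$ on $(v,1]$, and let $\Delta=b-a$. Then, for every $n\geq1$,
$$\E\Big[\log\frac1{\pi_n([u,v])}\Big]\leq\Big(1-\Delta+\frac1n\Big)^n\log\frac1{v-u}+26n^2\,.$$
\end{lemma}
\begin{proof}
Let $H_t=-\log\pi_t([u,v])$. Fix $t\geq1$, write $\E_{t-1}$ for the expectation given $X_1,\dots,X_{t-1}$, and let $\gamma=\gamma_t$ and $p=\pi_{t-1}([u,v])$. Choose $k\geq1$ such that $N=2^k$ satisfies $2/p\leq N<4/p$. Then $[u,v]$ contains a cell $C_{k,i}$, so that
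$$\pi_t([u,v])\geq w_k\,q_i\big(x^{(k)}\big)\,,\qquad w_k\geq(\gamma\log2)(p/4)^\gamma\,.$$

The factors of $q_i(x^{(k)})$ are $1-\phi_s^\pm/s$, where $\phi^-_s=x^{(k)}_{i-s}$ and $\phi^+_s=1-x^{(k)}_{i+s-1}$ lie in $[\gamma,1-\gamma]$. On each side, the factors with $s\leq3$ have product at least $\gamma\cdot\frac12\cdot\frac23=\gamma/3$. For $s\geq4$, the intervals $[z_{k,i-s},z_{k,i}]$ and $[z_{k,i-1},z_{k,i+s-1}]$ have mass $s/N>p$. Thus $z_{k,i-s}<u$ and $z_{k,i+s-1}>v$, which gives
$$\E_{t-1}[\phi_s^-]\leq a+\gamma\,,\qquad\E_{t-1}[\phi_s^+]\leq1-b+\gamma\,.$$
By convexity, $-\log(1-\phi/s)\leq\phi\log\frac s{s-1}$ for $\phi\in[0,1]$. Since $\sum_{4\leq s<N}\log\frac s{s-1}\leq\log\frac4{3p}$, we get
$$\E_{t-1}\big[-\log q_i\big(x^{(k)}\big)\big]\leq2\log\tfrac3\gamma+(1-\Delta+2\gamma)\log\tfrac4{3p}\,.$$
We now add $-\log w_k$. For $\gamma\leq1/6$ we have $2\log3-\log\log2+(1+2\gamma)\log\frac43+\gamma\log4\leq3\log4$, and so
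$$\E_{t-1}[H_t]\leq(1-\Delta+3\gamma_t)H_{t-1}+3\log(4/\gamma_t)\,.$$
Finally, $4/\gamma_t=12t(t+1)\leq24^t$ and $\sum_{t\geq1}3\gamma_t=1$. Iterating,
$$\E[H_n]\leq H_0\prod_{t=1}^n(1-\Delta+3\gamma_t)+(3e\log24)\sum_{t=1}^nt\,.$$
The claim follows from the AM--GM inequality and $3e\log24<26$.\qed
\end{proof}

The contraction makes every interval on which $F$ rises substantially too heavy to fit in a deep cell of $\pi_n$, unless the interval is extremely short. For $n\geq1$ and $h\in(0,1]$, define
$$D_n=\big\lceil80(n+1)^6/\delta\big\rceil\,,\qquad\Delta_n(h)=1-\big(\log\tfrac3h\big)^{-1/n}\,.$$
Note that $\Delta_n(h)$ is positive and decreasing in $h$.

\begin{lemma}\label{lemma:cells}
With probability at least $1-\delta/2$, for every $n\geq1$, every cell $[u,v]$ of depth $D_n$ of $\pi_n$ satisfies
$$F(v)-F(u)\leq\Delta_n(v-u)+3/n\,.$$
\end{lemma}
\begin{proof}
Fix $n$. For each pair of multiples $a$, $b$ of $1/n$ with $F(0)\leq a<b\leq F(1)$, let
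$$\alpha=\sup\{y\in[0,1]:F(y)\leq a\}\,,\qquad\beta=\inf\{y\in[0,1]:F(y)\geq b\}\,,\qquad r=\exp\big(-(1-b+a+\tfrac1n)^{-n}\big)\,.$$
We have $\alpha\leq\beta$. Consider the intervals $[\min\{\alpha,\beta-r\},\beta]$ and $[\alpha,\max\{\beta,\alpha+r\}]$, and let $\mathcal J_n$ collect those that lie in $[0,1]$, over all pairs. This family is deterministic and has at most $n(n+1)$ members. Each member $J$ contains the corresponding $[\alpha,\beta]$ and has length at least $r$, so \Cref{lemma:contraction} yields $\E[-\log\pi_n(J)]\leq27n^2$. By Markov's inequality,
$$\mathbb P\Big(\exists J\in\mathcal J_n\,,\ \pi_n(J)\leq2^{-D_n}\Big)\leq\frac{27n^3(n+1)}{D_n\log2}\leq\frac\delta{2(n+1)^2}\,.$$
So, with probability at least $1-\delta/2$, for every $n$ no cell of depth $D_n$ contains a member of $\mathcal J_n$.

On this event, suppose that a cell $[u,v]$ violates the claim. Take $a=\lceil nF(u)\rceil/n$ and $b=\lfloor nF(v)\rfloor/n$. Then $b-a>\Delta_n(v-u)+1/n$, which means that $r<(v-u)/3$. Moreover, $u\leq\alpha\leq\beta\leq v$. Neither of the two intervals attached to this pair lies in $[u,v]$, so $\beta-r<u$ and $\alpha+r>v$. This gives $v-u<2r$, a contradiction.\qed
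\end{proof}

\paragraph{The confidence band}
For $1\leq n<T$, we learn the partition from the first $n$ paths and estimate $F$ with the others. Let $z_j$, for $j\in[0:2^{D_n}]$, be the sites of depth $D_n$ of $\pi_n$. Set
$$g_j=\frac1{T-n}\sum_{t=n+1}^Tf(X_t,z_j)\,,\qquad\eta_{n,T}=\sqrt{\frac{\log((2T)^5/\delta)}{T-n}}+\frac1T\,.$$
If $[z_{i-1},z_i]$ is the first cell containing $y$, let $L_{n,T}(y)=\tilde g_{i-1}-\eta_{n,T}$ and $U_{n,T}(y)=\tilde g_i+\eta_{n,T}$. Intersecting over all splits, we define
$$L_T=\max\{0,L_{1,T},\dots,L_{T-1,T}\}\,,\qquad U_T=\min\{1,U_{1,T},\dots,U_{T-1,T}\}\,.$$

\begin{proposition}\label{pro:band}
With probability at least $1-\delta$, for all $T\geq1$ and $y\in[0,1]$ we have $L_T(y)\leq F(y)\leq U_T(y)$. On the same event, for all such $T$ and $y$, all $n\in[1:T-1]$ and all $h\in(0,1]$,
\begin{equation}\label{eq:width}
U_T(y)-L_T(y)\leq\max\Big\{F(y+h)-F(y-h)\,,\ \Delta_n(h)+\frac3n\Big\}+4\eta_{n,T}\,.
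\end{equation}
\end{proposition}
\begin{proof}
Fix $n<T$ and condition on $X_1,\dots,X_n$. We apply \Cref{lemma:clip} with $\mu_j=F(z_j)$, $K=T$ and $d=D_n+1\leq82T^6/\delta$. The set $S$ is determined by the conditioning and has at most $164T^7/\delta$ elements. By Hoeffding's inequality,
$$\mathbb P\Big(\max_j|\tilde g_j-F(z_j)|>\eta_{n,T}\Big)\leq\frac{328T^7}\delta\cdot\frac{\delta^2}{(2T)^{10}}\leq\frac\delta{2T^3}\,.$$
The sum over all pairs $n<T$ is at most $\delta/2$. Thus, with probability at least $1-\delta$, none of these events occurs and the conclusion of \Cref{lemma:cells} holds.

Let $[u,v]$ be the cell used for $y$ in the split $(n,T)$. Since $F$ is non-decreasing,
$$F(u)-2\eta_{n,T}\leq L_{n,T}(y)\leq F(u)\leq F(y)\leq F(v)\leq U_{n,T}(y)\leq F(v)+2\eta_{n,T}\,.$$
This proves the coverage, and bounds the width by $F(v)-F(u)+4\eta_{n,T}$. If $v-u\leq h$, then $F(v)-F(u)\leq F(y+h)-F(y-h)$. Otherwise, \Cref{lemma:cells} gives $F(v)-F(u)\leq\Delta_n(h)+3/n$.\qed
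\end{proof}

\section{Relaxations and minimax rates}

\paragraph{An explicit width}
Take $n=\lceil T/2\rceil$ in \eqref{eq:width} and use $\Delta_n(h)\leq\frac1n\log\log\frac3h$. With probability at least $1-\delta$, uniformly on $T\geq2$, $y$ and $h$,
\begin{equation}\label{eq:relax}
U_T(y)-L_T(y)\leq F(y+h)-F(y-h)+\frac{2\log\log(3/h)}T+C\sqrt{\frac{\log(T/\delta)}T}\,,
\end{equation}
for a universal constant $C$. In the Pinsker relaxation of \citet{clerico2025uniform}, a window of length $h$ costs $\sqrt{\log(1/h)/T}$ up to a constant, so the rate $\sqrt{(\log T)/T}$ allows for polynomially small windows. In \eqref{eq:relax} the same rate allows for $h=\exp(-e^{\sqrt T})$, and the paths are arbitrary.

\paragraph{Minimax rates}
We now state our main result.

\begin{proposition}\label{pro:minimax}
For all $T\geq2$ and $m\geq3$, the risk $\Risk(T,m)$ is within universal constant factors of \eqref{eq:rate}. Moreover, as $T\to\infty$ and $m\to\infty$,
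\begin{align}
\Risk(T,m)&\sim\sqrt{\frac{\log(m\wedge\sqrt T)}{2T}}&&\text{if }\ \frac{\log\log m}{\log T}\to0\,,\label{eq:small}\\
\Risk(T,m)&\sim\frac12\Big(1-(\log m)^{-1/T}\Big)&&\text{if }\ \frac{\log\log m}{\sqrt{T\log T}}\to\infty\,.\label{eq:large}
\end{align}
\end{proposition}
\begin{proof}
Let $\Delta^\star=1-(\log m)^{-1/T}$, and note that $\Delta^\star\asymp\min\{1,(\log\log m)/T\}$. We prove one upper bound and two lower bounds, and then combine them.

\emph{Upper bound.} Apply \Cref{pro:band} to the step paths \eqref{eq:step}, with $\delta=1/T$. We estimate $\mu_j$ by the midpoint of the band at $y=(j-\frac12)/m$. For $h=1/(3m)$ we have $F(y+h)=F(y-h)$ and $\log(3/h)\leq3\log m$. By Bernoulli's inequality,
$$\Delta_n(h)\leq\big(1-(\log m)^{-1/n}\big)+\big(1-3^{-1/n}\big)\leq\tfrac Tn\Delta^\star+\tfrac{\log3}n\,.$$
The error never exceeds $1$. Hence, for every $n\in[1:T-1]$,
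\begin{equation}\label{eq:upper}
\Risk(T,m)\leq\frac T{2n}\,\Delta^\star+2\sqrt{\frac{6\log(2T)}{T-n}}+\frac6n\,.
\end{equation}

\emph{One hidden jump.} We claim that
\begin{equation}\label{eq:lower}
\Risk(T,m)\geq\frac{\Delta^\star}2-\frac{\log(4T)}T\,.
\end{equation}
Let $p=4T^2/\log m$. If $p\geq1$, then $\Delta^\star\leq2\log(2T)/T$ and there is nothing to prove. Otherwise, we use the family of laws in \Cref{lemma:decoy}, with
$$\Delta=1-p^{1/T}\,,\qquad a=\tfrac{1-\Delta}2\,,\qquad b=\tfrac{1+\Delta}2\,,\qquad B=4^T\,,\qquad D=\lceil T/p\rceil\,,$$
so that $\rho=1/2$. As $D\leq2T/p$, we have $\log(2B^D)\leq4T^2/p=\log m$, and the family needs at most $m$ coordinates. No estimator identifies the jump with probability larger than $e^{-T}+2^{-T}\leq1/T$. Distinct mean vectors in the family are at distance $\Delta$, so an error below $\Delta/2$ would identify it. Therefore $\Risk(T,m)\geq\frac\Delta2(1-\frac1T)$. Since $\Delta^\star-\Delta=p^{1/T}(1-(4T^2)^{-1/T})\leq2\log(2T)/T$, we obtain \eqref{eq:lower}.

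\emph{Many small steps.} Let $k\leq m$ and $0<\eps\leq1/(4k)$. Take $k$ independent Bernoulli coordinates with means $\nu_i\pm\eps$, where $\nu_i=\frac12+(2i-k-1)\eps$ and the signs are independent and uniform. The means are non-decreasing and within $k\eps\leq1/4$ of $1/2$. Let $\zeta_i$ be the Bayes error for the $i$\textsuperscript{th} sign. The posterior is a product, so all signs are recovered with probability at most $\prod_i(1-\zeta_i)$. Hence
\begin{equation}\label{eq:steps}
\Risk(T,m)\geq\eps\Big(1-\exp\Big(-\sum_{i=1}^k\zeta_i\Big)\Big)\,.
\end{equation}
The relative entropy between the two laws of a coordinate is at most $(2\eps)^2/\frac3{16}\leq22\eps^2$. The Bretagnolle--Huber inequality \citep[Lemma 2.6]{tsybakov2009introduction} then gives $\zeta_i\geq\frac14e^{-22T\eps^2}$. Choose $k=m\wedge\lceil T^{1/4}\rceil$ and $\eps^2=(\log k)/(64T)$. We have $k\eps\leq1/4$ and $\zeta_i\geq1/(4k)$, so that
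\begin{equation}\label{eq:lower2}
\Risk(T,m)\gtrsim\sqrt{\log(m\wedge T)/T}\,.
\end{equation}

\emph{The rate.} By \eqref{eq:lower2}, $\log(4T)/T\lesssim\Risk(T,m)$, and so \eqref{eq:lower} implies $\Delta^\star\lesssim\Risk(T,m)$. With \eqref{eq:lower2}, this shows that \eqref{eq:rate} is a lower bound up to a constant. For the upper bound, use \eqref{eq:clip} if $m\leq T$, and \eqref{eq:upper} with $n=\lceil T/2\rceil$ otherwise, together with $\Risk(T,m)\leq1/2$.

\emph{The constants.} In the regime of \eqref{eq:large}, $\sqrt{(\log T)/T}=o(\Delta^\star)$. The claim follows from \eqref{eq:lower} and from \eqref{eq:upper} with $n=\lfloor\lambda T\rfloor$, where $\lambda<1$ is arbitrarily close to $1$.

The upper bound in \eqref{eq:small} follows from \eqref{eq:clip}. For the lower bound, fix $\lambda\in(0,1)$ and use \eqref{eq:steps} with $k=m\wedge\lfloor\sqrt T/\log T\rfloor$ and $\eps^2=\lambda(\log k)/(2T)$. Then $k\eps\to0$, $T\eps^2\to\infty$ and $\log k\sim\log(m\wedge\sqrt T)$. The Bayes test for the $i$\textsuperscript{th} sign thresholds the empirical mean. So, under one of the two signs, it errs whenever the empirical mean falls on the wrong side of $\nu_i$. By the moderate deviation estimate for binomials with parameter tending to $1/2$, this has probability $\exp(-(2+o(1))T\eps^2)=k^{-\lambda+o(1)}$, uniformly in $i$. Thus $\sum_i\zeta_i\to\infty$ and $\Risk(T,m)\geq(1-o(1))\eps$. Letting $\lambda\to1$ concludes the proof.\qed
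\end{proof}

\paragraph{Consequences on the continuum}
Linear interpolation turns both lower bounds into statements about continuous paths on $[0,1]$. For fixed $T$, letting $B,D\to\infty$ and then $\Delta\to1$ in \Cref{lemma:decoy} shows that $\Risk(T,m)\to1/2$ as $m\to\infty$. So, among continuous processes with a non-decreasing mean, the constant estimator $1/2$ is minimax at every sample size, and a term measuring the local variation of $F$ is unavoidable in \eqref{eq:width}. The interpolated means behind \eqref{eq:lower2} have slope at most $4k\eps\leq1$. Hence the rate $\sqrt{(\log T)/T}$ given by \eqref{eq:relax} is optimal even for $1$-Lipschitz means and a fixed sample size.

\section{Application to jump localisation}

Fix $0<a<b<1$ and let $\Delta=b-a$. Suppose that $F=a$ on $[0,\theta]$ and $F=b$ on $(\theta,1]$, for an unknown $\theta\in(0,1)$. If the paths are monotonic, the empirical mean converges uniformly, and it reveals $\theta$ exactly once its error is below $\Delta/2$. If instead each round returns one Bernoulli answer at a chosen point, the best accuracy is exponential in $T$ \citep{burnashev1974interval}. Arbitrary, fully observed paths fall between these two cases.

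Let $r_T$ be the infimum of the $r>0$ for which some estimator $\hat\theta$, based on $T$ paths, satisfies $\mathbb P(|\hat\theta-\theta|\leq r)\geq2/3$ for every process whose mean has the above form.

\begin{proposition}\label{pro:jump}
We have
$$\lim_{T\to\infty}\frac1T\log\log\frac1{r_T}=\log\frac1{1-\Delta}\,.$$
\end{proposition}
\begin{proof}
Take the band of \Cref{pro:band} with $\delta=1/3$, and let $\hat\theta=\sup(\{0\}\cup\{y:U_T(y)<b\})$. Fix $\Delta'\in(0,\Delta)$, and set $n=T-\lceil\sqrt T\rceil$ and $h=3\exp(-(1-\Delta')^{-n})$. For large $T$ we have $h\leq1$, $\Delta_n(h)=\Delta'$ and $\Delta'+3/n+4\eta_{n,T}<\Delta$. On the event of \Cref{pro:band}, at any $y\leq\theta-h$ the band contains $a$ and has width below $\Delta$, so $U_T(y)<b$. At any $y>\theta$ we have $U_T(y)\geq b$. Hence $|\hat\theta-\theta|\leq h$, and $r_T\leq h$. Letting $\Delta'\to\Delta$ shows that the lower limit is at least $\log\frac1{1-\Delta}$.

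Conversely, use \Cref{lemma:decoy} with $B=\lceil3\rho^{-T}\rceil$ and $D=\lceil2(1-\Delta)^{-T}\rceil$, and let $m=2B^D$. For the step paths \eqref{eq:step}, the possible jumps are $\theta=(2\ell-1)/m$, which are $2/m$ apart. No estimator identifies $\ell$ with probability above $e^{-2}+1/3<2/3$, so $r_T\geq1/m$. Finally, $\log\log m=T\log\frac1{1-\Delta}+O(\log T)$.\qed
\end{proof}

\section{Technicalities}

We first check that \eqref{eq:q} is the law of the bisection with random pivots. We use the record theorem of \citet{renyi1962theorie}: in a uniformly random ordering of $[1:M]$, the events ``$s$ comes first among $[1:s]$'' are independent and have probability $1/s$.

\begin{lemma}\label{lemma:search}
For $N\geq2$ and $x\in[0,1]^{N-1}$, the bisection ends in cell $i$ with probability $q_i(x)$. In particular, $\sum_{i=1}^Nq_i(x)=1$.
\end{lemma}
\begin{proof}
We can run the bisection as follows. Give each site $j$ an independent arrow, pointing left with probability $x_j$. Go through the sites in a uniformly random order. If a site separates two cells that are still present, keep the side to which its arrow points, and otherwise skip it. Exactly one cell survives.

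Fix $i$. Call a site $j\geq i$ a record if it comes first among $[i:j]$, and a site $j<i$ a record if it comes first among $[j:i-1]$. As long as cell $i$ is present, a site is skipped exactly when some site between it and cell $i$ came earlier, that is, when it is not a record. So cell $i$ survives if and only if all the records point towards it. The sites $i-s$ and $i+s-1$ are records with probability $1/s$, and they point away from cell $i$ with probabilities $x_{i-s}$ and $1-x_{i+s-1}$. The relative orders on the two sides are independent, so by the record theorem all these events are independent. This gives \eqref{eq:q}.\qed
\end{proof}

The last lemma hides a jump among decoys, on $D$ nested scales. On each scale, an observation gives away the true block with probability $\Delta$. A fraction of about $(1-\Delta)^T$ of the scales is then unresolved after $T$ observations, which matches the contraction in \Cref{lemma:contraction}.

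Fix $0<a<b<1$ and an integer $B\geq2$. Let $\Delta=b-a$, $c=a/(1-\Delta)\in(0,1)$ and $\rho=\min\{c,1-c\}$.

\begin{lemma}\label{lemma:decoy}
For every integer $D\geq0$, there are a finite family $(P_\omega)_{\omega\in\Omega_D}$ of laws on $[0,1]^{2B^D}$ and a map $\ell:\Omega_D\to[1:B^D]$ with the following properties. Under $P_\omega$, coordinate $j$ has mean $a$ if $j<2\ell(\omega)$, and mean $b$ otherwise. If $\omega$ is uniform on $\Omega_D$, any estimator $\hat\ell$ based on $T$ i.i.d.\ draws from $P_\omega$ satisfies
$$\mathbb P\big(\hat\ell=\ell(\omega)\big)\leq\exp\big(-D(1-\Delta)^T\big)+\frac1{B\rho^T}\,.$$
\end{lemma}
\begin{proof}
For $D=0$ we take a single law, the point mass at $(a,b)$, with $\ell=1$. For $D\geq1$, let $\Omega_D=[1:B]\times\Omega_{D-1}^B$. For $\omega=(\kappa,\omega_1,\dots,\omega_B)$, set $\ell(\omega)=(\kappa-1)B^{D-1}+\ell(\omega_\kappa)$.

A draw from $P_\omega$ consists of $B$ consecutive blocks of length $2B^{D-1}$. To generate it, we independently draw vectors $Z_i$ from $P_{\omega_i}$ for $i\in[1:B]$, a Bernoulli variable $\xi$ with mean $\Delta$, and, for $i\neq\kappa$, labels $\sigma_i$ equal to $+$, $-$ or $0$ with probabilities $\rho$, $\rho$ and $1-2\rho$. We set $\sigma_\kappa=+$.
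\begin{itemize}
\item If $\xi=1$, block $\kappa$ is $Z_\kappa$, the blocks on its left are filled with zeros, and those on its right with ones.
\item If $\xi=0$, block $i$ is $Z_i$ when $\sigma_i=+$, it is $1-Z_i$ when $\sigma_i=-$, and it is filled with the constant $\mathbb I\{c>1/2\}$ when $\sigma_i=0$.
\end{itemize}
Given $\xi=0$, each coordinate outside block $\kappa$ has mean $\rho+(1-2\rho)\mathbb I\{c>1/2\}=c$. Its overall mean is thus $(1-\Delta)c=a$ on the left of block $\kappa$, and $a+\Delta=b$ on the right. Block $\kappa$ always equals $Z_\kappa$, so the claim on the means follows by induction.

Let $\tau_D$ be the largest probability of success of an estimator. Let $A$ be the event that $\xi=0$ in all $T$ draws. It has probability $p=(1-\Delta)^T$, and is independent of $\omega$, of the labels and of the vectors $Z_i$.

Outside $A$, we condition on $\kappa$ and, for all $T$ draws, on $\xi$, the labels and the $Z_i$ with $i\neq\kappa$. The sample is then a function of $T$ draws from $P_{\omega_\kappa}$, with $\omega_\kappa$ uniform on $\Omega_{D-1}$. As $\ell(\omega)$ determines $\ell(\omega_\kappa)$, the conditional probability of success is at most $\tau_{D-1}$.

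On $A$, the sample is a function of the labels and of the vectors $Z_i$, and these vectors are independent of $\kappa$ and the labels. Let $G$ be the set of blocks that have label $+$ in all $T$ draws. The likelihood of the labels is the same for every $\kappa\in G$, and is zero for $\kappa\notin G$. So $\kappa$ is conditionally uniform on $G$. As $\ell(\omega)$ determines $\kappa$, and $\card G-1$ is binomial with parameters $B-1$ and $\rho^T$, the probability of success given $A$ is at most
$$\E\Big[\frac1{\card G}\Big]=\frac{1-(1-\rho^T)^B}{B\rho^T}\leq\frac1{B\rho^T}\,.$$
Therefore $\tau_D\leq(1-p)\tau_{D-1}+p/(B\rho^T)$. Since $\tau_0=1$, we get $\tau_D\leq(1-p)^D+1/(B\rho^T)$, which implies the claim.\qed
\end{proof}

\section{Conclusion}

We determined what is lost in uniform mean estimation when monotonicity holds for the mean but not for the paths. The rate $1/\sqrt T$ gains a factor $\sqrt{\log(m\wedge T)}$ and an additive term $(\log\log m)/T$, and both are necessary. The proof of \Cref{pro:band} uses independence only through conditional means and Hoeffding's inequality. With the Azuma--Hoeffding inequality, it holds unchanged whenever the conditional law of each $X_t$ given the past has mean function $F$.

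Our band is designed to settle the rates, and it has practical limitations. The update \eqref{eq:update} reads infinitely many values of each path, the partition has $2^{D_n}$ cells, and the width does not adapt to the variance. On grids of realistic size one should use the estimators behind \eqref{eq:clip}, which take linear time and attain the constant in \eqref{eq:small}. When the paths are known to be monotonic, the bands cited in the introduction remain preferable.

Two questions are left open. The first is the leading constant of $\Risk(T,m)$ between the regimes of \eqref{eq:small} and \eqref{eq:large}. The second concerns the information that is needed. Our prior is learnt from the individual paths, and we do not know whether an estimator that only sees their average can attain \eqref{eq:rate}.

\end{document}
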